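# ON EXTREMA OF FUNCTIONALS WITH AN INDEFINITE SECOND DIFFERENTIAL

Claude

*Autonomous unpublished manuscript*

**Introduction.** Extending a theorem of Vajnberg, Nečas and Poracká [1] obtained the existence of a minimum, the strong convergence of minimizing sequences, and the continuous dependence of the minimum point on a linear term. Their hypothesis amounts to

(1) $\qquad D^2f(x,h,h)\ge b\|h\|^2\qquad(b>0)$

for all $x$ and $h$. This paper examines what survives when (1) may fail in a few directions that vary with $x$. There are two sharp limits. We describe them here for coercive functionals of class $C^2$.

The first limit concerns critical points. Let the space be reflexive, let $D^2f$ be bounded below on bounded sets, and let it have at most *one* negative direction at each point. Then $f$ has a critical point (Theorem 1), although it need not be weakly lower semicontinuous or satisfy the Palais–Smale condition. With *two* directions this is false. We construct a coercive $C^\infty$ functional on Hilbert space, with bounded second differential, which satisfies (1) at each point on a subspace of codimension two and has no critical point (Theorem 2).

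The second limit concerns the absolute minimum in Hilbert space. Let $\mu_1\le\mu_2\le\dots$ be a bounded sequence, and suppose that the $j$-th minimax eigenvalue of $D^2f$ is everywhere at least $\mu_j$ (the precise definition precedes Theorem 3). These bounds force every coercive $f$ on $\ell_2$ to attain its infimum if and only if

$$\sigma=\sum_{j=1}^\infty\frac{\mu_j}{j(j+1)}\ge0 .$$

For $\sigma>0$ minimizing sequences are relatively compact, and for $\sigma=0$ they need not be (Theorems 3 and 4).

The difficulty lies in the motion of the exceptional directions. If $D^2f$ is bounded and (1) holds on a fixed closed subspace of finite codimension, then $f$ is the sum of a convex and a weakly continuous functional, and no threshold appears. For quadratic forms this goes back to Hestenes [2]. Shkarin [3] showed that Rolle's theorem fails in infinite dimensions. Azagra and Jiménez-Sevilla [4] extended this to all infinite-dimensional Banach spaces with a smooth bump function, and the idea of using a bounded tube of infinite length in Theorem 2 comes from their work. What is added here is the bound on the index and the proof that it is the least possible.

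Two finite-dimensional tools are also borrowed. Lemma 1 is a version of the Lefschetz-type argument for two-convex domains [5], [6]. The maximum principle in Theorem 3 belongs to the theory of equations for eigenvalues of the Hessian [7], [8]. We know of no earlier form of Theorem 1 or of the criterion $\sigma\ge0$.

**Terminology and notation.** $E$ is a real Banach space, $H$ is a real Hilbert space, and $\rightharpoonup$ means weak convergence. A functional $f$ is *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$. A *polygon* is a piecewise linear path, possibly with repeated vertices.

We call $f$ *regular* if it is continuous, has a bounded linear Gateaux differential everywhere, and is of class $C^2$ on every finite-dimensional subspace. Then $D^2f(x,h,h)=\frac{d^2}{dt^2}f(x+th)|_{t=0}$ is a quadratic form in $h$. The *index* of $f$ at $x$ is the supremum of the dimensions of the subspaces on which this form is negative definite. Two conditions will recur:

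(A) the index of $f$ is at most one at every point;

(B) for each $R>0$ there is $a>0$ such that $D^2f(x,h,h)\ge-a\|h\|^2$ for $\|x\|\le R$ and all $h$.

By Taylor's formula, a regular functional satisfying (B) is bounded below on bounded sets.

**Remark 1.** The inequality assumed in [1] is $D^2f(x,h,h)\ge\gamma(\|h\|)\|h\|$, where $\gamma(t_0)>0$ for some $t_0>0$. By homogeneity it gives (1) with $b=\gamma(t_0)/t_0$. Thus $D^2f(0,\cdot,\cdot)$ defines an equivalent Hilbert norm (compare [9]), and Hilbert space is the natural setting for Theorems 2–4.

**Remark 2.** We use the following facts from topology.

a) On an open subset of $\mathbb R^d$, the $C^\infty$ Morse functions are dense among the $C^2$ functions in the strong $C^2$ topology ([10], Chapters 2 and 6).

b) Let $G$ be a Morse function with compact sublevel sets, and let $s<s'$ be regular values. Up to homotopy, $\{G\le s'\}$ arises from $\{G\le s\}$ by attaching one cell for each critical point between these levels, of dimension equal to its index ([11], § 3).

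c) If neither of two disjoint closed subsets of a square separates two given points, then their union does not separate them (the Phragmén–Brouwer property, [12], Chapter II).

d) A continuous map of a convex polytope that takes every face into itself is onto. Indeed, its restriction to the boundary is homotopic there to the identity.

**Remark 3.** Given finitely many weakly null sequences $(v_j^t)_j$ in $E$ and $\varepsilon>0$, there is a finitely supported probability vector $(w_j)$ such that

$$\sum_jw_j\max_t|\ell(v_j^t)|<\varepsilon\qquad(\ell\in E^*,\ \|\ell\|\le1).$$

Indeed, the functions $\ell\mapsto\max_t|\ell(v_j^t)|$ are continuous on the weak\* compact dual ball, are uniformly bounded, and tend to zero pointwise. Hence they tend to zero weakly in the space of continuous functions, and Mazur's theorem applies.

**Lemma 1.** Let $g\in C^2(\mathbb R^d)$ satisfy (A), let $\varphi:\mathbb R^d\to\mathbb R$ be convex, and let $C\subset\mathbb R^d$ be convex. Put $V=C\cap\{g+\varphi<c\}$. Then every continuous map $u:S^m\to V$, $m\ge1$, extends to a continuous map of the ball into $V$.

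**Proof.** Let $K\subset C$ be the convex hull of $u(S^m)$, and let $\Pi$ be the nearest point map onto $K$. Choose $\varepsilon>0$ with $g+\varphi<c-4\varepsilon$ on $u(S^m)$. Choose a bounded open convex polyhedron $O\supset K$ on which $g+\varphi$ and $(g+\varphi)\circ\Pi$ differ by less than $\varepsilon$.

Let $\psi$ be a small positive multiple of the sum of the reciprocal distances to the hyperplanes bounding $O$. Then $\psi<\varepsilon$ on $K$, $\psi\to\infty$ at $\partial O$, and $\psi$ has a positive definite Hessian. If $\tilde\varphi$ is a mollification of $\varphi$, the Hessian of $g+\tilde\varphi+\psi$ has at most one non-positive eigenvalue at each point. This is an open condition. By Remark 2a) there is therefore a Morse function $G$ on $O$, with critical points of index 0 and 1 only, such that $|G-(g+\varphi+\psi)|<\varepsilon$. Its sublevel sets are compact.

Take regular values $s<s'$ with $s<c-2\varepsilon$, $u(S^m)\subset\{G\le s\}$ and $K\subset\{G\le s'\}$. Attaching a cell of dimension 0 or 1 is injective on $\pi_m$, since the enlarged space retracts onto each old component. The map $u$ is null-homotopic in $K$, so by Remark 2b) it is null-homotopic in $\{G\le s\}$. Finally, $\Pi$ maps $\{G\le s\}$ into $V$ and fixes $u(S^m)$. ∎

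**Lemma 2.** Let $f$ be regular on $E$ and satisfy (A) and (B). Given $R,\eta>0$, there is an integer $N$ with the following property. Let $C$ be any convex subset of $\{\|x\|\le R\}$ and $c$ any number. Then two points joined by a polygon in $C\cap\{f<c\}$ are joined in $C\cap\{f<c+\eta\}$ by a polygon with $N$ sides.

**Proof.** Take $a$ from (B). On each segment $[v,w]\subset C$,

(2) $\qquad f\le\max(f(v),f(w))+\tfrac a8\|v-w\|^2 .$

Let $Q$ be the given polygon, with ends $x,y$. By (2), $f<c+aR^2$ on $[x,y]$. Put $r=\eta/(4aR)$.

Suppose that a polygon $P$ with $n$ sides joins $x$ to $y$ in $C\cap\{f<c+d\}$, where $\eta<d\le aR^2$. We shall replace it by one with at most $(1+4R/r)^{n+1}$ sides in $C\cap\{f<c+d-2ar^2\}$. Starting from $[x,y]$, a number of such steps depending only on $a,R,\eta$ proves the lemma.

Let $L$ be the linear span of $P$, and put

$$\varphi=\frac dR\operatorname{dist}(\cdot,L),\qquad\delta=\frac{dr}R .$$

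Then $r<R$ and $4ar^2\le\delta<d$. Since $\varphi=0$ on $P$ and $\varphi\le d$ on $C$, we have $f+\varphi<c+d$ on $P\cup Q$. Apply Lemma 1 in the span of $P\cup Q$. It gives a map $u$ of a square into $C\cap\{f+\varphi<c+d\}$ that takes the bottom to $P$, the top to $Q$, and the vertical sides to $x$ and $y$.

The closed sets $\{f\circ u\ge c+d-\delta\}$ and $\{\varphi\circ u\ge\delta\}$ are disjoint and miss the vertical sides. The first misses the top and the second misses the bottom. By Remark 2c), some path between the vertical sides avoids both. Its image is a path $\Gamma\subset C$ from $x$ to $y$ on which

$$\operatorname{dist}(\cdot,L)<r,\qquad f<c+d-4ar^2 .$$

As $\dim L\le n+1$, the ball of radius $2R$ in $L$ has an $r$-net with at most $n'=(1+4R/r)^{n+1}$ points. So $\Gamma$ is covered by at most $n'$ open balls of radius $2r$. By connectedness there are points $x=z_0,\dots,z_m=y$ of $\Gamma$, with $m\le n'$, such that consecutive points lie in a common ball. By (2), the polygon with these vertices is as required. ∎

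**Definition.** Fix $f$ and numbers $c_1>c_2>\dots$. A *thread* in an open convex set $C$ is a decreasing sequence $(W_n)$ in which $W_n$ is a component of $C\cap\{f<c_n\}$.

**Lemma 3.** Let $f$ be regular and satisfy (A) and (B). Let $(W_n)$ be a thread in a bounded open convex set $C$, let $\ell\in E^*$, and let $s<t$. Then one of the sets

$$C^-=C\cap\{\ell<t\},\qquad C^+=C\cap\{\ell>s\}$$

has a thread $(W_n')$ with $W_n'\subset W_n$ for all $n$.

**Proof.** Form a graph $T_n$ whose vertices are the components of $W_n\cap C^-$ and of $W_n\cap C^+$, each marked by its sign. Two vertices are adjacent when they intersect. No point lies in three vertices, so $T_n$ is the nerve of this open cover of $W_n$. It is connected because $W_n$ is.

The graph $T_n$ is a tree. Given a cycle, take a closed polygon that runs through its vertices in turn. By Lemma 1 this polygon is null-homotopic in $W_n$. But the map $W_n\to T_n$ given by a partition of unity takes it to a loop homotopic to the cycle, which is impossible.

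Inclusion defines maps $p:T_{n+1}\to T_n$ that preserve signs and adjacency. By Lemma 2 with $\eta=c_n-c_{n+1}$, any two points of $W_{n+1}$ are joined in $W_n$ by a polygon with a fixed number $N_n$ of sides. A segment in $W_n$ meets at most two vertices of $T_n$, because $C^-$ and $C^+$ are convex. Hence the subtree $p(T_{n+1})$ has diameter at most $2N_n$.

In a tree of finite diameter, every family of non-empty subtrees that is totally ordered by inclusion has a common vertex. To see this, fix a root and take a member at the greatest distance from it. Its unique vertex nearest to the root belongs to all members.

Now consider the sequences of non-empty subtrees $S_n\subset p(T_{n+1})$ with $p(S_{n+1})\subset S_n$, ordered by termwise inclusion. The sequence $(p(T_{n+1}))_n$ is one of them. By the preceding paragraph and Zorn's lemma there is a minimal one, $(S_n)$. Since $(p(S_{n+1}))_n$ is another such sequence, $p(S_{n+1})=S_n$ for all $n$. We can therefore choose vertices $W_n'\in S_n$ successively with $p(W'_{n+1})=W'_n$. They all have the same sign and form the required thread. ∎

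**Lemma 4.** Let $E$ be reflexive, and let $f$ be regular and satisfy (A) and (B). Let $c_1>c_2>\dots$, and let $U_1\supset U_2\supset\dots$, where $U_n$ is a component of $\{f<c_n\}$ and $U_1$ is bounded. Then $\bigcap_nU_n\ne\emptyset$.

**Proof.** We may assume that $E$ is separable. Indeed, choose a point in each $U_n$ and join it to the next one by a polygon in $U_n$. Then pass to the closed span of these polygons, and to the components there that contain the chosen points.

Let $(\ell_m)$ be a dense sequence in $E^*\setminus\{0\}$ in which every term occurs infinitely often. Let $C_0$ be an open ball containing $U_1$, and put $W_n^0=U_n$. At step $m$, apply Lemma 3 to $C_{m-1}$ and $\ell_m$, with $s,t$ the points that trisect the interval $\ell_m(C_{m-1})$. This gives convex sets $C_m\subset C_{m-1}$ with threads $W_n^m\subset W_n^{m-1}$.

By weak compactness the sets $\overline{C_m}$ have a common point, which we take as the origin. The length of $\ell(C_m)$ tends to zero for a dense set of $\ell$, so

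(3) $\qquad v_m\in\overline{C_m}\ \text{ for all large }m\quad\Longrightarrow\quad v_m\rightharpoonup0 .$

Since $\overline{U_{n+1}}\subset U_n$, it suffices to prove that $0\in\overline{U_n}$ for each $n$. Fix $n$ and $\varepsilon>0$.

Choose $x_m\in W_m^m$. For $n<i<j$, both $x_i$ and $x_j$ lie in the connected open set $W_i^i\subset C_i\cap\{f<c_{n+1}\}$. By Lemma 2 they are joined in $C_i\cap U_n$ by a polygon with vertices

$$x_i=y_{ij}^0,\ y_{ij}^1,\ \dots,\ y_{ij}^N=x_j ,$$

where $N$ does not depend on $i,j$. Along a suitable subsequence of the indices $j$ we have $y_{ij}^s\rightharpoonup y_i^s\in\overline{C_i}$ for all $i$ and $s$. By (3), $y_i^s\rightharpoonup0$ as $i\to\infty$.

Use Remark 3 twice. It gives first a probability vector $\alpha$ on a finite set $A$ of indices greater than $n$, and then a probability vector $\beta$ on a finite set $B$ of indices greater than $\max A$, such that for $\|\ell\|\le1$

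(4) $\qquad\displaystyle\sum_{i\in A}\alpha_i\max_s|\ell(y_i^s)|<\varepsilon,\qquad\sum_{j\in B}\beta_j\max_{i\in A,\,s}|\ell(y_{ij}^s-y_i^s)|<\varepsilon .$

For a real array $\pi=(\pi_{ij}^s)$ on $A\times B\times\{0,\dots,N\}$ put $T\pi=\sum\pi_{ij}^sy_{ij}^s$. If $\pi$ is a probability vector with marginals $\alpha$ on $A$ and $\beta$ on $B$, then (4) gives $\|T\pi\|\le2\varepsilon$. It remains to find such a $\pi$ with $T\pi\in U_n$.

The function $f\circ T$ is of class $C^2$ and satisfies (A). For non-empty $I\subset A$ and $J\subset B$, let $S_{IJ}$ be the simplex of probability vectors supported in $I\times J\times\{0,\dots,N\}$. We have $f\circ T<c_n$ on its edges of the three types

$$[(i,j,s),(i,j,s+1)],\qquad[(i,j,0),(i,j',0)],\qquad[(i,j,N),(i',j,N)],$$

since $T$ maps the first to a side of a polygon and the others to $x_i$ and $x_j$. So all vertices of $S_{IJ}$ lie in one path component $V_{IJ}$ of $S_{IJ}\cap\{f\circ T<c_n\}$. These components increase with $I$ and $J$, and $T(V_{AB})\subset U_n$.

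Let $\Delta_I$ be the simplex of probability vectors on $I$. We construct a continuous map $u:\Delta_A\times\Delta_B\to V_{AB}$ with $u(\Delta_I\times\Delta_J)\subset V_{IJ}$, by induction on the dimension of the face $\Delta_I\times\Delta_J$. At vertices any choice will do. On edges we use the path connectedness of $V_{IJ}$, and on higher faces we use Lemma 1.

The map that sends a point to the pair of marginals of its image under $u$ takes every face of $\Delta_A\times\Delta_B$ into itself. By Remark 2d) it assumes the value $(\alpha,\beta)$. This gives the required $\pi$. ∎

**Theorem 1.** Let $E$ be reflexive, and let $f$ be a regular functional satisfying (A) and (B). Let $U$ be a bounded component of a set $\{f<c\}$.

I. $U$ contains a critical point of $f$.

II. If every non-empty set $U\cap\{f<t\}$ is connected, then $f$ attains its infimum over $U$.

III. Suppose that $f\in C^2(E)$ and that at each $x\in U$ inequality (1) holds on a closed hyperplane, where the hyperplane and $b>0$ may depend on $x$. Then $f$ has a local minimum in $U$.

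Such a set $U$ exists if $f$ is coercive, or merely if $\inf_{\|x-x_0\|=R}f(x)>f(x_0)$ for some $x_0$ and $R$.

**Proof.** Put $U_1=U$ and $c_1=c$. Given $U_n$, let $m_n=\inf_{U_n}f$, which is finite. Choose $c_{n+1}$ with

$$m_n<c_{n+1}<\min(c_n,\,m_n+1/n),$$

and choose a component $U_{n+1}\subset U_n$ of $\{f<c_{n+1}\}$. By Lemma 4 there is a point $x^*\in\bigcap U_n$, and $f(x^*)<m_n+1/n$ for all $n$. A connected subset of $\{f\le f(x^*)\}$ that contains $x^*$ lies in every $U_n$. Consequently,

(5) $\qquad f$ is constant on every connected subset of $\{f\le f(x^*)\}$ containing $x^*$.

I. If $Df(x^*,h)<0$, a short segment in the direction $h$ contradicts (5).

II. In this case $U_n=U\cap\{f<c_n\}$, so $m_n=\inf_Uf$ for all $n$.

III. Write $E=\mathbb Rv\oplus Y$, where $Y$ is the hyperplane belonging to $x^*$. The second differential at $x^*$ defines an isomorphism of $Y$ onto $Y^*$, and $f$ is convex in the directions of $Y$ near $x^*$. The implicit function theorem gives a continuous curve $y(t)\in Y$, defined for small $t$, such that $y(0)=0$ and $y(t)$ minimizes $f(x^*+tv+\cdot)$ over a fixed open ball of $Y$. Every local minimum of $g(t)=f(x^*+tv+y(t))$ near $0$ thus yields a local minimum of $f$ in $U$.

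Suppose that $0$ is not a local minimum of $g$. Then $g$ takes values below $g(0)$ arbitrarily near $0$, say on the right. By (5) it also takes values above $g(0)$ arbitrarily near $0$ on the right. So there are small $0<t_1<t_2<t_3$ with $g(t_2)<\min(g(t_1),g(t_3))$, and $g$ has a local minimum in $(t_1,t_3)$. ∎

**Theorem 2.** On $H=L^2(\mathbb R)$ there is a $C^\infty$ functional $f$ with bounded second differential such that:

a) $f(x)=\frac12\|x-z\|^2$ outside a bounded set, for a fixed $z\in H$;

b) at each $x$ we have $D^2f(x,h,h)\ge\|h\|^2$ on a closed subspace of codimension at most two;

c) $f$ has no critical point.

**Proof.** Define $\xi(t)\in H$ by $\xi(t)(s)=(2/\pi)^{1/4}e^{-(s-t)^2}$, and put $z=\xi(0)$. Every derivative of $\xi$ is bounded, and

$$\langle\xi(s),\xi(t)\rangle=e^{-(s-t)^2/2},\qquad\|\xi\|=\|\xi'\|=1,\qquad\|\xi''\|=\sqrt3 .$$

Let $\Omega$ be the set of points at distance less than $1/10$ from this curve.

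Suppose that $\|x-\xi(s)\|<1/10$. The set of $t$ with $\|\xi(t)-\xi(s)\|\le1/5$ is a compact interval, and outside its interior $\|x-\xi(t)\|>1/10$. On this interval the function $\frac12\|x-\xi(t)\|^2$ has second derivative

$$1-\langle x-\xi(t),\xi''(t)\rangle\ge1-\tfrac{3\sqrt3}{10}>0 .$$

Hence each $x\in\Omega$ has exactly one representation $x=\xi(t)+y$ with $y\perp\xi'(t)$ and $\|y\|<1/10$. By the implicit function theorem, $t$ and $q=\|y\|^2$ are smooth functions of $x$, with

$$\operatorname{grad}t=\frac{\xi'(t)}{1-\langle y,\xi''(t)\rangle},\qquad\operatorname{grad}q=2y .$$

Their first and second derivatives are bounded on $\Omega$.

Choose smooth non-increasing functions $\beta,\theta$ such that

- $\beta(q)=1$ for $q\le1/400$, and $\beta(q)=0$ for $q\ge1/200$;
- $\theta'(q)\le-20$ for $0\le q\le1/200$, and $\theta(q)=0$ for $q\ge1/150$.

Put $\alpha(t)=2\pi+4\arctan t>0$ and

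$$f(x)=\tfrac12\|x-z\|^2-\theta(q)-\alpha(t)\beta(q),$$

omitting the last two terms outside $\Omega$. This functional is smooth, has a bounded second differential, and satisfies a).

Let $x\in\Omega$, and let $h$ be orthogonal to $\xi'(t)$ and $y$. For small $s$, passing from $x$ to $x+sh$ leaves $t$ unchanged and replaces $q$ by $q+s^2\|h\|^2$. Therefore

$$D^2f(x,h,h)=(1-2\theta'-2\alpha\beta')\|h\|^2\ge\|h\|^2 .$$

Outside $\Omega$, b) is evident.

Let $F=\operatorname{grad}f$. Outside $\Omega$ we have $F(x)=x-z\ne0$. In $\Omega$,

(6) $\qquad\displaystyle\langle F(x),\xi'(t)\rangle=te^{-t^2/2}-\frac{4\beta(q)}{(1+t^2)(1-\langle y,\xi''(t)\rangle)},$

(7) $\qquad\langle F(x),y\rangle=\langle\xi(t)-z,y\rangle+(1-2\theta'-2\alpha\beta')\,q .$

If $q\le1/400$, then (6) is negative, because $0<1-\langle y,\xi''\rangle<2$ and

$$(t+t^3)e^{-t^2/2}\le e^{-1/2}+(3/e)^{3/2}<2 .$$

If $1/400\le q\le1/200$, then (7) is at least $-2\sqrt q+41q>0$. If $q\ge1/200$, then (6) vanishes only for $t=0$, and there (7) is at least $q>0$. This proves c). ∎

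**Definition.** Let $\mu=(\mu_j)_{j\ge1}$ be a bounded non-decreasing sequence. A regular functional $f$ on $H$ belongs to the class $\mathcal K(\mu)$ if, for every $x$ and $j$, the inequality

$$D^2f(x,h,h)\ge\mu_j\|h\|^2$$

holds on some subspace of codimension at most $j-1$, which may depend on $x$. We put

$$\sigma=\sum_{j=1}^\infty\frac{\mu_j}{j(j+1)}=\mu_1+\sum_{j=2}^\infty\frac{\mu_j-\mu_{j-1}}j .$$

Condition (1) is the case $\mu_j\equiv b$, in which $\sigma=b$.

**Theorem 3.** Let $f\in\mathcal K(\mu)$. If $x_n\rightharpoonup x$ and $\|x_n-x\|\to r$, then

(8) $\qquad\liminf f(x_n)\ge f(x)+\tfrac12\sigma r^2 .$

If $f$ is also coercive, the following hold.

I. For $\sigma\ge0$, $f$ attains its infimum. If the minimum point is unique, every minimizing sequence converges to it weakly.

II. For $\sigma>0$, every minimizing sequence is relatively compact. If the minimum point is unique, the convergence is strong.

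III. Let $\sigma>0$, let $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and let $f$ have a unique minimum point $x_0$. If $\ell_n\to0$ in $H^*$ and $x_n$ minimizes $f-\ell_n$, then $x_n\to x_0$.

**Proof.** For (8) we may assume that $x=0$, $r>0$ and $f(x_n)\to l\in\mathbb R$. Fix $N$ and $0<\varepsilon<r^2$. By weak convergence we can select $N$ terms $y_1,\dots,y_N$ of the sequence such that $f(y_i)-\frac12\mu_1\|y_i\|^2\le l-\frac12\mu_1r^2+\varepsilon$ and, for all real $t_i$,

$$(r^2-\varepsilon)\sum t_i^2\le\Big\|\sum t_iy_i\Big\|^2\le(r^2+\varepsilon)\sum t_i^2 .$$

Let $S$ be the simplex with these vertices, and let $M_j$ be the maximum of $f(y)-\frac12\mu_j\|y\|^2$ on $S$.

A face of dimension at least $j$ has a direction $h\ne0$ with $D^2f(y,h,h)\ge\mu_j\|h\|^2$ at each of its points $y$. So for $\nu<\mu_j$, the function $f(y)-\frac12\nu\|y\|^2$ has no maximum in the relative interior of such a face. Letting $\nu\to\mu_j$, we see that $M_j$ is attained at a convex combination $y$ of at most $j$ vertices. There $\|y\|^2\ge(r^2-\varepsilon)/j$. Hence

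$$M_1\le l-\tfrac12\mu_1r^2+\varepsilon,\qquad M_j\le M_{j-1}-\frac{\mu_j-\mu_{j-1}}{2j}(r^2-\varepsilon)\quad(j\ge2).$$

The barycentre $\bar y$ of $S$ therefore satisfies $\|\bar y\|^2\le2r^2/N$ and

$$f(\bar y)-\tfrac12\mu_N\|\bar y\|^2\le l+\varepsilon-\tfrac12\mu_1r^2-\frac{r^2-\varepsilon}2\sum_{j=2}^N\frac{\mu_j-\mu_{j-1}}j .$$

Letting $N\to\infty$ and $\varepsilon\to0$ gives (8), since $f$ is continuous.

If $f$ is coercive, every minimizing sequence has a subsequence to which (8) applies. For $\sigma\ge0$ its weak limit is a minimum point, and for $\sigma>0$ we must also have $r=0$. This proves I and II. In III, the inequality $f(x_n)\le f(x_0)+\ell_n(x_n-x_0)$ shows that $(x_n)$ is bounded and minimizing, so II applies. ∎

We now show that the number $\sigma$ cannot be improved. From here on, $e_i$ are the unit vectors of $\ell_2$, and $x_i,p_i$ denote coordinates. Fix a convex $C^\infty$ function $\chi$ that vanishes on $(-\infty,0]$ and is positive elsewhere. Let $\chi^{-1}$ be its inverse on $(0,\infty)$.

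**Lemma 5.** Given an integer $k\ge1$ and positive numbers $N_1,N_2,\dots$, there is a convex functional $G_k\in C^\infty(\ell_2)$ with the following properties.

a) $G_k(0)=0$, $\ G_k(x)\ge\frac12\|x\|^2-\frac12$, and $G_k(x)>\frac{\|x\|^2}{2(k+1)}$ for $x\ne0$.

b) $G_k(e_n)\le\frac1{2(k+1)}+\chi^{-1}(1/N_n)$.

c) For each $x$ there is a set $I_k(x)$ of at most $k$ indices such that $x_i>x_l$ whenever $i\in I_k(x)$ and $l\notin I_k(x)$. Moreover, $D^2G_k(x,h,h)\ge\|h\|^2$ if $h\perp e_i-x$ for all $i\in I_k(x)$.

d) If all $N_i$ are equal, then $G_k$ is invariant under permutations of the coordinates and has a bounded second differential.

**Proof.** Put $\kappa=\frac1{2(k+1)}$ and consider, for $p\in\ell_2$, the equation

(9) $\qquad s=\tfrac12\|p\|^2+\sum_iN_i\,\chi(p_i-s-\kappa).$

In the region $s>-\kappa$ the sum is locally finite in $(p,s)$, non-negative, and non-increasing in $s$. So (9) has a unique solution $s=\Psi(p)\ge\frac12\|p\|^2$, and $\Psi$ is smooth by the implicit function theorem.

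Let $I=\{i:p_i>\Psi(p)+\kappa\}$. If $I$ contained $k+1$ indices, summing over them would give

$$\sqrt{k+1}\,\|p\|>\tfrac{k+1}2\|p\|^2+\tfrac12 ,$$

which is impossible. So $|I|\le k$. If $I$ is empty, then $\Psi(p)=\frac12\|p\|^2$, and otherwise $\Psi(p)<\|p\|-\kappa$. In both cases

(10) $\qquad\Psi(p)\le\tfrac12\|p\|^2+\tfrac12,\qquad\Psi(p)<\tfrac{k+1}2\|p\|^2\quad(p\ne0).$

Write $x=\operatorname{grad}\Psi(p)$. Let $w_i$ and $v_i$ be the values of $N_i\chi'$ and $N_i\chi''$ at $p_i-\Psi(p)-\kappa$. They are non-negative and vanish for $i\notin I$. Put $W=1+\sum w_i$. Differentiating (9) twice, we obtain

(11) $\qquad\displaystyle Wx=p+\sum_{i\in I}w_ie_i,\qquad W\,\Psi''(p)h=h+\sum_{i\in I}v_i\langle e_i-x,h\rangle(e_i-x).$

Thus $\Psi''(p)$ is positive and invertible. Since $\Psi$ is strictly convex and grows quadratically, its gradient is a bijection, and hence a $C^\infty$ diffeomorphism of $\ell_2$. The Legendre transform

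$$G_k(x)=\sup_p\big(\langle x,p\rangle-\Psi(p)\big)$$

is therefore smooth and convex, with $G_k''(x)=\Psi''(p)^{-1}$ for $x=\operatorname{grad}\Psi(p)$.

We have $G_k(0)=-\min\Psi=0$. The rest of a) follows from (10) on taking $p=x$ and $p=x/(k+1)$. By (9) and (10), each term of the sum in (9) is less than 1. So $p_n-\Psi(p)-\kappa\le\chi^{-1}(1/N_n)$, which gives b).

For c) take $I_k(x)=I$. If $i\in I$ and $l\notin I$, then $Wx_i\ge p_i>p_l=Wx_l$. If $h\perp e_i-x$ for all $i\in I$, then (11) gives $G_k''(x)h=Wh$, and $W\ge1$.

If $N_i\equiv N$, the symmetry is clear, and $\|G_k''(x)\|\le W\le1+kN\chi'(\chi^{-1}(1/N))$. This proves d). ∎

**Theorem 4.** Let $\mu$ be a bounded non-decreasing sequence, and let $H=\ell_2$.

I. If $\sigma<0$, then $\mathcal K(\mu)$ contains a coercive $C^\infty$ functional with bounded second differential that does not attain its infimum.

II. Let $\sigma=0$, and let $\mu_j$ equal a positive constant for large $j$. Then $\mathcal K(\mu)$ contains a $C^\infty$ functional $f$ with $f(x)/\|x\|\to\infty$ whose only minimum point is $0$ and for which $(e_n)$ is a minimizing sequence. Moreover, there are $\ell_n\to0$ in $H^*$ such that all minimum points of $f-\ell_n$ have norm at least $\frac12$.

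**Proof.** In case I, replace all $\mu_j$ with $j>m$ by a positive upper bound of the sequence. This does not enlarge the class, and it keeps $\sigma<0$ if $m$ is large. So in both cases we may assume that $\mu_j=b>0$ for $j>m$. Put

$$f(x)=\tfrac12\mu_1\|x\|^2+\sum_{k=1}^m(\mu_{k+1}-\mu_k)G_k(x).$$

By Lemma 5c), any two of the sets $I_k(x)$ are comparable by inclusion. Hence, for $j\le m+1$, the union of $I_1(x),\dots,I_{j-1}(x)$ has at most $j-1$ elements. If $h$ is orthogonal to the corresponding vectors $e_i-x$, then, all $G_k$ being convex,

$$D^2f(x,h,h)\ge\Big(\mu_1+\sum_{k<j}(\mu_{k+1}-\mu_k)\Big)\|h\|^2=\mu_j\|h\|^2 .$$

So $f\in\mathcal K(\mu)$. Lemma 5a) and b) give $f(0)=0$ and

(12) $\qquad f(x)\ge\tfrac12b\|x\|^2-\tfrac12(b-\mu_1),\qquad f(e_n)\le\tfrac12\sigma+(b-\mu_1)\chi^{-1}(1/N_n).$

I. Take all $N_i$ equal and so large that $d=\inf f<0$. Put $\tilde f(x)=f(x)+\sum_n2^{-n}x_n^2$, which also belongs to $\mathcal K(\mu)$. The value $d$ is approached on finitely supported vectors, and moving their support to distant coordinates does not change $f$. Hence $\inf\tilde f=d$. But $\tilde f(0)=0>d$, and $\tilde f(x)>f(x)\ge d$ for $x\ne0$.

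II. Take $N_n=n$. The sequence $\mu$ is not constant, so Lemma 5a) gives $f(x)>\frac12\sigma\|x\|^2=0$ for $x\ne0$. By (12), $f(e_n)\to0$. Put $\ell_n=2f(e_n)\langle e_n,\cdot\rangle$. Minimum points $u$ of $f-\ell_n$ exist by Theorem 3, and each satisfies

$$-\ell_n(u)\le f(u)-\ell_n(u)\le f(e_n)-\ell_n(e_n)=-f(e_n).$$

Thus $\langle e_n,u\rangle\ge\frac12$. ∎

**Remark 4.** Let $a,b>0$ and $k\ge1$. Suppose that $D^2f(x,h,h)\ge-a\|h\|^2$ for all $x,h$, and that (1) holds at each point on a subspace of codimension $k$. Then $\sigma=(b-ka)/(k+1)$. For coercive regular functionals on $\ell_2$ we obtain three cases.

- If $ka<b$, the minimum exists and minimizing sequences are relatively compact.
- If $ka=b$, the minimum exists, but strong convergence and continuous dependence can fail even when the minimum point is unique.
- If $ka>b$, the minimum need not exist.

For $k=1$ and $a>b$, the functional of Theorem 4, I satisfies the hypotheses of Theorem 1, I and III. It is coercive and bounded below and has no absolute minimum. So it is not weakly lower semicontinuous and, by Ekeland's principle, it violates the Palais–Smale condition. It also shows that connectedness cannot be omitted from Theorem 1, II.

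**Remark 5.** Two questions are left open: whether (B) can be dropped from Theorem 1, and which sequences with $\mu_2<0$ and $\sigma<0$ still force a critical point.
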